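Claude

*Autonomous unpublished manuscript*

*Article*

# A Sharp Exposure Law for Pixel Super-Resolution Phase Retrieval of Smooth Samples via Paraxial Defocus or Wavelength Scanning

**Abstract:** Lensless on-chip microscopes can resolve subpixel structure by scanning the defocus distance $z$ or the wavelength $\lambda$, without lateral motion. We determine how many exposures this takes. We use the Fresnel model with an unbounded sensor of pixel pitch $p$. The sample is complex, has Sobolev smoothness $s>2$, and is transparent outside a known region $\Omega$. Let $L$ be the largest available value of $\lambda z/p$. For a Jordan measurable region of fixed shape and width $w$, in the regime $w/L\to\infty$ and $L/p\gg\log(w/L)$, the least number of exposures permitting stable recovery is $(2+o(1))|\Omega|/L^2$. No super-resolution factor enters this count. An equally spaced scan of the distance attains it for the full nonlinear problem, at any contrast, and so does a wavelength scan for nondispersive samples. Lateral shifts, tilted illumination and band-limited masks cannot lower it. For weak samples and fixed relative geometry, the noise amplification of the scan, measured on the pixel-averaged sample, is linear in the Fresnel number. With lateral shifts alone it is at least exponential.

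**Keywords:** phase retrieval; pixel super-resolution; lensless imaging; defocus diversity; wavelength scanning; sampling density; stability

## 1. Introduction

Lensless on-chip microscopy obtains a wide field of view by recording a diffraction pattern directly on an image sensor. The sensor discards the phase of the wave and integrates its intensity over pixels that may be much larger than the features of interest. Pixel super-resolution (PSR) phase retrieval attempts to undo both losses from several exposures.

Early systems moved the hologram by fractions of a pixel [1]. Later experiments showed that it is enough to scan the wavelength or the defocus distance [2–4]. Gao, Yang and Cao [5] placed these schemes in one computational framework and identified the number of exposures as a main limitation. Their theorem shows that Wirtinger flow converges to a stationary point. It leaves open whether the measurements determine the sample, and how many are needed.

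Existing theory treats the two losses largely separately. For a sensor without pixels, a compactly supported sample is determined by two Fresnel holograms [6], and even by one [7]. Maretzke and Hohage [8] proved stability of the linearized problem, with a constant that is exponential in the Fresnel number for one distance and algebraic for two. Maretzke [9] treated bounded sensors, again without pixels. Conversely, if the complex field is known on the pixel lattice, it determines any sample narrower than $L=\lambda z/p$ [10,11]. Recent recovery guarantees for random masks [12,13] and random projections [14] concern finite-dimensional models and do not cover deterministic scans.

In this work, we treat both losses together, for smooth samples of arbitrary contrast in the Fresnel model with an unbounded sensor. In the wide-sample regime specified in Theorem 4, we prove that

$$
K=(2+o(1))\,\frac{|\Omega|\,p^2}{(\lambda z)^2}
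$$

exposures are necessary and sufficient for stable recovery. Thus a fixed finite scan determines the sample at all spatial frequencies.

Sufficiency has two difficulties. Infinitely many aliases and twin images overlap at every frequency, and the intensity contains a quadratic term that need not be small. We resolve the first by an elimination that is local in both position and frequency. We resolve the second by showing that stability of the linearized problem implies global uniqueness for smooth samples.

## 2. Problem Formulation

### 2.1. Forward Model

Lengths are measured in pixels. We write $\hat f(\xi)=\int_{\mathbb R^2}f(y)e^{-2\pi iy\cdot\xi}dy$ and $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\|\cdot\|$ is the $L^2$ norm. Fresnel propagation depends only on $t=\lambda z/p^2$. It is the Fourier multiplier $D_t$ with symbol $e^{-i\pi t|\xi|^2}$. For compactly supported $f$,

$$
D_tf(x)=\frac{\chi_t(x)}{it}\,\widehat{\chi_tf}\Big(\frac xt\Big),\qquad \chi_t(x)=e^{i\pi|x|^2/t}.\tag{1}
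$$

Pixel integration is $Sf=\mathbf 1_\Pi*f$, where $\Pi=[-\frac12,\frac12]^2$.

The transmittance is $1+h$, with $h$ supported in a known compact set $\Omega$. A *scheme* consists of $K$ exposures

$$
I_k(h)(j)=\Big(S\big|D_{T_k}\big(M_k(1+h)\big)\big|^2\Big)(j+o_k),\qquad j\in\mathbb Z^2,\quad 0\le k<K.\tag{2}
$$

Here $T_k>0$, the vector $o_k\in\mathbb R^2$ is a sensor offset, and $M_k$ is the Fourier transform of a compactly supported finite measure. This includes tilted plane waves and band-limited masks. Equation (2) is a continuous, paraxial version of the model in [5].

A *scan* is a scheme with $M_k=1$ and $o_k=0$. It can be realized by varying $z$, or by varying $\lambda$ if $h$ does not depend on the wavelength.

### 2.2. Stable Inversion

Let $H^s_\Omega$ denote the elements of $H^s(\mathbb R^2)$ supported in $\Omega$, and put

$$
\Delta(h,h')=\max_k\|I_k(h)-I_k(h')\|_{\ell^2(\mathbb Z^2)}.
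$$

We call a scheme *stable on $\Omega$* if there are $s>2$ and $\Lambda,C,\vartheta>0$ such that

$$
\|h-h'\|\le C\,\Delta(h,h')^{\vartheta}\tag{3}
$$

for all $h,h'\in H^s_\Omega$ of norm at most $\Lambda$. Our lower bound excludes even this weak property. Our scans satisfy it for every $s>2$ and every $\Lambda$.

For a scan, set $u=h-h'$ and $g=(h+h')/2$. Since $D_t1=1$ and $S$ commutes with $D_t$,

$$
\tfrac12\big(I_k(h)-I_k(h')\big)=\mathcal L_{k,g}u:=\Big[\operatorname{Re}D_{T_k}Su+S\operatorname{Re}\big(D_{T_k}u\,\overline{D_{T_k}g}\big)\Big]\Big|_{\mathbb Z^2}.\tag{4}
$$

The first term is the linearization at the empty sample. Its natural unknown is the pixel average $U=Su$.

## 3. Derivation of the Exposure Law

### 3.1. Defocus and Wavelength Scanning

Let $U$ be smooth and compactly supported, and let $d_k(j)=2\operatorname{Re}D_{T_k}U(j)$. By Poisson summation, the spectrum of the back-propagated data is

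$$
G_k(\xi):=e^{i\pi T_k|\xi|^2}\sum_jd_k(j)e^{-2\pi ij\cdot\xi}=\sum_\alpha F_\alpha(\xi)\,e^{i\pi T_k\omega_\alpha(\xi)}.\tag{5}
$$

The index is $\alpha=(\pm,m)$ with $m\in\mathbb Z^2$, and the terms are as follows.

| $\alpha$ | $F_\alpha(\xi)$ | $\omega_\alpha(\xi)$ | $v_\alpha(\xi)$ | $e_\alpha$ |
|---|---|---|---|---|
| alias $(+,m)$ | $\hat U(\xi+m)$ | $\lvert\xi\rvert^2-\lvert\xi+m\rvert^2$ | $m$ | $0$ |
| twin $(-,m)$ | $\overline{\hat U(m-\xi)}$ | $\lvert\xi\rvert^2+\lvert m-\xi\rvert^2$ | $m-2\xi$ | $2$ |

The last two columns give the exact expansion

$$
\omega_\alpha(\xi)=\omega_\alpha(\eta)-2v_\alpha(\eta)\cdot(\xi-\eta)+e_\alpha|\xi-\eta|^2.\tag{6}
$$

The index $(+,0)$, abbreviated to $0$, is the wanted term $\hat U$.

That aliases and twins acquire different phase factors during a scan is the basis of the propagation phasor method [3]. Separating finitely many aliases by a Vandermonde system is the basis of dynamical sampling [15]. Equation (5), however, has infinitely many terms.

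The useful observation is that, near frequency $\eta$, term $\alpha$ is concentrated on the displaced region $\Omega+T_kv_\alpha(\eta)$. If all $T_k$ are close to $T$, only about $2|\Omega|/T^2$ terms are present at any one position and frequency. The following theorem shows that one exposure per term suffices.

**Theorem 1 (linear stability).** *There is an absolute constant $C_0$ with the following property. Suppose that*

$$
\rho\ge1,\qquad 0<\varepsilon\le1,\qquad 0<\kappa\le\frac{\varepsilon}{3000\rho^2},\qquad T\ge C_0\,\varepsilon^{-2}\log\frac1\kappa .
$$

*Put $w=\rho T$. Let $\Omega\subset\{|y|\le w\}$ be compact and nonempty, and let*

$$
n=\max_{y\in\mathbb R^2}\#\{m\in\mathbb Z^2:\operatorname{dist}(y-Tm,\Omega)\le\varepsilon w\}.
$$

*Take the scan with $K=2n$ and $T_k=(1-k\kappa)T$. Then every $U\in L^2$ supported within distance $2$ of $\Omega$ satisfies*

$$
\|U\|\le B\max_k\|\operatorname{Re}D_{T_k}U\|_{\ell^2(\mathbb Z^2)},\tag{7}
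$$

*where $B=\kappa^{-C_0\rho^2}\,T$.*

The region need not be connected. It may, for example, consist of many separate cells. All proofs are given in the Supplementary Materials below.

### 3.2. Nonlinear Stability Analysis

The next theorem removes the weak-sample approximation. It applies to any scan.

**Theorem 2 (global uniqueness and stability).** *Suppose that a scan satisfies (7), with some finite $B$, for all $U\in L^2$ supported within distance $2$ of $\Omega$. Then for every $s>2$ and $\Lambda>0$ there is a constant $C$ such that*

$$
\|S(h-h')\|\le C\Delta(h,h'),\qquad \|h-h'\|\le C\Delta(h,h')^{s/(s+2)}\tag{8}
$$

*for all $h,h'\in H^s_\Omega$ of norm at most $\Lambda$. In particular, the measurement map is injective on all of $H^s_\Omega$. For sufficiently small $\Lambda$, the first inequality holds with $C=B$.*

The quadratic term in (4) can be large in the bright part of the hologram, but it is relatively small far from it. We use this to show that a difference invisible to the sensor has an exponentially decaying spectrum. Such a function cannot have compact support unless it vanishes.

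### 3.3. Optimality Analysis

**Theorem 3 (necessary condition).** *If a scheme of the form (2) is stable on $\Omega$, then*

$$
\sum_kT_k^2\ge2\,|\operatorname{int}\Omega|.
$$

The proof is a dimension count in the spirit of Landau [16]. Combining the three theorems gives the main result.

**Theorem 4 (exposure law).** *Let $\Omega_0$ be a compact subset of the unit disc with positive area and a boundary of measure zero. Put $\Omega=\rho T\,\Omega_0$. Let $K^*$ be the least number of exposures in a scheme that is stable on $\Omega$ and has all $T_k\le T$. If $\rho\to\infty$ and $T/\log\rho\to\infty$, then*

$$
K^*=(2+o(1))\frac{|\Omega|}{T^2}.
$$

*This asymptotic count is attained by an equally spaced scan whose relative range tends to zero. That scan satisfies (8) for every $s>2$ and $\Lambda>0$.*

## 4. Implications for Experiments

### 4.1. System Configuration

In a discrete model with down-sampling ratio $\sigma$ and a sensor no larger than the sample, counting unknowns demands roughly $2\sigma$ exposures. Theorem 4 is consistent with this. Frequency $\xi$ reaches the sensor near position $T\xi$, so a larger sensor supplies new pixels for new frequencies.

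**Corollary 5 (bounded sensors).** *Under the assumptions of Theorem 2, let $\Delta_R$ be the data distance computed from the pixels $|j|\le R$ only, where $R\ge2$. Then, with $C$ independent of $R$,*

$$
\|h-h'\|\le C\big(\Delta_R(h,h')+R^{-s}\big)^{s/(s+2)}.
$$

Within the paraxial model, the noiseless error can therefore be made arbitrarily small by enlarging the sensor, with the same pixel size and the same scan.

### 4.2. Noise Amplification

For fixed $\rho$ and $\kappa$, the constant $B$ in Theorem 1 is proportional to the Fresnel number $w^2/T=\rho^2T$. This order is optimal, and lateral shifts alone cannot achieve it.

**Proposition 6.** *Let $T\ge1$. Suppose that $\Omega$ contains a disc of radius $w_0$, with $w_0^2/T$ larger than an absolute constant. Consider any scheme with $M_k=1$ and $T_k\le T$. If the first inequality in (8) holds for some $s$ and $\Lambda$, then $C\ge c\,w_0^2/T$. If all $T_k$ equal $T$, then*

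$$
C\ge c\exp\big(\pi w_0^2/(8T)\big),
$$

*whatever the number of offsets. Here $c>0$ is absolute.*

These are pixelated counterparts of the unstable modes studied in [8].

## 5. Conclusions

For smooth, compactly supported samples in the Fresnel model with an unbounded sensor, we found the asymptotically minimal number of exposures for stable PSR phase retrieval. In the regime of Theorem 4, it is twice the sample area divided by $(\lambda z/p)^2$, and a short, equally spaced scan attains it.

The result concerns the information in the measurements and does not establish convergence of a reconstruction algorithm. The factor $\kappa^{-C_0\rho^2}$ is not optimized, and the stability constant for strong samples is obtained by compactness. Sufficiency for discontinuous samples, irregular scans and nonparaxial propagation is not proved here.

## Supplementary Materials

### S1. Preliminaries

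**Lemma S1.** *Fix a compact set $E$, a number $t>0$ and a real $s$. For distributions $f$ supported in $E$,*

$$
\|\langle x\rangle^sD_tf\|+\sup_x\langle x\rangle^s|D_tf(x)|+\|\langle j\rangle^sD_tf(j)\|_{\ell^2}\le C\|f\|_{H^s},\tag{S1}
$$

$$
\|f\|_{H^{s-2}}\le C\|Sf\|_{H^s}.\tag{S2}
$$

*Proof.* Multiplication by $\chi_t^{\pm1}$ is bounded on $H^s_E$. Put $\varphi=\chi_tf$, and take $\theta\in C_c^\infty$ equal to one near $E$. Since $\hat\varphi=\hat\varphi*\hat\theta$, the Cauchy–Schwarz and Peetre inequalities give

$$
\langle\xi\rangle^{2s}|\hat\varphi(\xi)|^2\le C\int\langle\xi'\rangle^{2s}|\hat\varphi(\xi')|^2\langle\xi-\xi'\rangle^{-4}d\xi'.
$$

Together with (1), this proves (S1).

Let $E_1,E_2$ be the unit translations. A translate of $\partial_1\partial_2Sf$ equals $(1-E_1)(1-E_2)f$. Summing finitely many further translates gives $(1-E_1^l)(1-E_2^l)f$. For large $l$, the product of this distribution with $\theta$ is $f$. This proves (S2). ∎

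The same pointwise estimate with $s=0$, followed by a dilation, gives the Plancherel–Pólya inequality. If $U$ is supported in $\{|y|\le2w\}$ and the squares $\Gamma$ of side $1/w$ form a grid, then

$$
\sum_\Gamma|\Gamma|\sup_\Gamma|\hat U|^2\le C_1\|U\|^2,\tag{S3}
$$

with an absolute constant $C_1\ge1$.

### S2. Proof of Theorem 1

In this section, $c$ and $C$ are positive absolute constants that do not depend on $C_0$. Put

$$
\tau=\kappa T,\qquad r=\varepsilon w,\qquad \delta(y)=\operatorname{dist}(y,\Omega).
$$

Taking $C_0\ge10$ ensures that $w\ge T\ge\varepsilon^2T\ge10$. Counting lattice points in a disc of radius $2\rho$ gives $K\le2(4\rho+1)^2\le50\rho^2$. Hence $K\kappa\le\varepsilon/60$ and $T_k\ge T/2$.

By mollification and (S1), it suffices to treat smooth $U$ supported in $\{\delta\le3\}$. Then (5) converges absolutely, with $\sum_\alpha|F_\alpha|$ bounded. Write $d=\max_k\|d_k\|_{\ell^2}$.

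**Step 1. Localization in position and frequency.** For bounded $F$ and real $\nu$, define the Gaussian windowed transform

$$
V_\nu F(y,\eta)=\sqrt{2T}\int F(\xi)\,e^{-\pi(T+i\nu)|\xi-\eta|^2}e^{2\pi iy\cdot(\xi-\eta)}d\xi.
$$

By (6), for every real $t$,

$$
\big|V_\nu(Fe^{i\pi t\omega_\alpha})(y,\eta)\big|=\big|V_{\nu-te_\alpha}F\big(y-tv_\alpha(\eta),\eta\big)\big|.\tag{S4}
$$

If $F=\hat f$, then $V_\nu F(y,\cdot)$ is the Fourier transform of $f\,\gamma_\nu(y-\cdot)$, where

$$
\gamma_\nu(y)=\frac{\sqrt{2T}}{T+i\nu}\,e^{-\pi|y|^2/(T+i\nu)},\qquad\|\gamma_\nu\|=1.
$$

We need one bound for the data and one for the individual terms of (5).

The function $G_k$ is the Fourier transform of

$$
b_k(y)=\frac{i}{T_k}\sum_jd_k(j)e^{-i\pi|y-j|^2/T_k}.
$$

By Parseval's identity, the integral of $|b_k|^2$ over any axis-parallel square of side $T_k$ equals $\|d_k\|_{\ell^2}^2$. Plancherel's theorem in $\eta$ therefore gives

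$$
\int_{|y|\le3w}\int|V_\nu G_k|^2\,d\eta\,dy=\int_{|y|\le3w}|b_k|^2*|\gamma_\nu|^2\,dy\le C\rho^2d^2.\tag{S5}
$$

Next let $\Phi=|\hat U|*\langle\cdot\rangle^{-4}$, so that $\|\Phi\|\le C\|U\|$. We claim that, for $|\nu|\le3T$,

$$
|V_\nu F_\alpha(y,\eta)|\le Cw^2\,e^{-c\delta(y)^2/T}\,\langle v_\alpha(\eta)\rangle^4\,\Phi(\eta).\tag{S6}
$$

Indeed, $F_\alpha$ is the Fourier transform of a modulation of $U$ or $\bar U$. Choose a cutoff $\theta$ equal to one on $\{\delta\le3\}$ and supported in $\{\delta\le4\}$, whose derivatives up to order four have absolute bounds. Then $V_\nu F_\alpha(y,\cdot)$ is the convolution of $F_\alpha$ with the Fourier transform of $\theta\gamma_\nu(y-\cdot)$.

The derivatives of $\gamma_\nu$ up to order four are bounded by $Ce^{-c|y|^2/T}$. By integration by parts, that Fourier transform is at most $Cw^2e^{-c\delta(y)^2/T}\langle\cdot\rangle^{-4}$. Finally, for both kinds of index,

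$$
\big(|F_\alpha|*\langle\cdot\rangle^{-4}\big)(\eta)=\Phi\big(\eta+v_\alpha(\eta)\big)\le C\langle v_\alpha(\eta)\rangle^4\Phi(\eta).
$$

This proves (S6).

**Step 2. Local elimination.** Put $\zeta_\alpha(\xi)=e^{-i\pi\tau\omega_\alpha(\xi)}$. Equation (5) becomes

$$
G_k=\sum_\alpha F_\alpha e^{i\pi T\omega_\alpha}\zeta_\alpha^k .
$$

Fix $\eta$, and define

$$
\mathcal A=\{\beta\ne0:|v_\beta(\eta)|\le4\rho\},\qquad q_\eta(\xi)=\prod_{\beta\in\mathcal A}\frac{1-\zeta_\beta(\xi)}2.
$$

We have $|\mathcal A|\le2(8\rho+1)^2\le162\rho^2$. For $J\subset\mathcal A$, write $\zeta_J=\prod_{\beta\in J}\zeta_\beta$. By (S4), multiplication by $\zeta_J$ shifts the arguments $y$ and $\nu$ of the transform by

$$
y_J=\tau\sum_{\beta\in J}v_\beta(\eta),\qquad \nu_J=\tau\sum_{\beta\in J}e_\beta.
$$

The bound on $\kappa$ gives $|y_J|\le648\kappa\rho^2w\le r/4$. Also, $\nu_J$ belongs to the fixed set

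$$
\mathcal V=\{2\tau l:\ l\in\mathbb Z,\ 0\le l\le162\rho^2\}\subset[0,T].
$$

First suppose that $\delta(y)\le r$, so that $|y|\le2w$. The terms present at $(y,\eta)$ are indexed by

$$
\mathcal N=\{\alpha:\delta(y-Tv_\alpha(\eta))\le r\}.
$$

This set contains $0$. It has at most $n$ indices of each sign, and $\mathcal N\setminus\{0\}\subset\mathcal A$. Form the polynomial

$$
Q(Z)=\prod_{\beta\in\mathcal N\setminus\{0\}}\frac{Z-\zeta_\beta}2\prod_{\beta\in\mathcal A\setminus\mathcal N}\frac{1-\zeta_\beta}2=\operatorname*{avg}_{J\subset\mathcal A}(-1)^{|J|}\zeta_JZ^{k(J)},
$$

where $k(J)=|\mathcal N\setminus(J\cup\{0\})|\le K-1$. The first product annihilates every unwanted term in $\mathcal N$. The second makes $Q(1)=q_\eta$ independent of $y$. Consequently,

$$
q_\eta\hat U=\operatorname*{avg}_{J}(-1)^{|J|}\zeta_J\Big(G_{k(J)}-\sum_{\alpha\notin\mathcal N}F_\alpha e^{i\pi T_{k(J)}\omega_\alpha}\Big).\tag{S7}
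$$

Apply $V_0$ at $(y,\eta)$, and abbreviate $v_\alpha=v_\alpha(\eta)$. For $\alpha\notin\mathcal N$, put $\delta_\alpha=\delta(y-Tv_\alpha)>r$. Then

$$
T|v_\alpha|\le3w+\delta_\alpha\le4\delta_\alpha/\varepsilon,
$$

so $(T-T_k)|v_\alpha|\le\delta_\alpha/4$ for all $k<K$. It follows that

$$
\delta(y+y_J-T_kv_\alpha)\ge\delta_\alpha/2,\qquad|\nu_J-T_ke_\alpha|\le3T.
$$

Moreover,

$$
\frac{\delta_\alpha^2}{T}\ge\frac{r^2}{2T}+\frac{\varepsilon^2T|v_\alpha|^2}{32}\ge\frac{r^2}{2T}+\frac{|v_\alpha|^2}{32}.
$$

The vectors $v_\alpha$ run through two translates of $\mathbb Z^2$, so $\sum_\alpha\langle v_\alpha\rangle^4e^{-c|v_\alpha|^2}\le C$. Equations (S4), (S6) and (S7) now give

$$
|V_0(q_\eta\hat U)(y,\eta)|\le\operatorname*{avg}_J|V_{\nu_J}G_{k(J)}(y+y_J,\eta)|+Cw^2e^{-cr^2/T}\Phi(\eta).\tag{S8}
$$

Now suppose that $\delta(y)>r$. Expanding $q_\eta=\operatorname{avg}_J(-1)^{|J|}\zeta_J$ and applying (S4) and (S6) with $\alpha=0$ gives

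$$
|V_0(q_\eta\hat U)(y,\eta)|\le Cw^2e^{-c\delta(y)^2/T}\Phi(\eta).\tag{S9}
$$

We square these bounds and integrate. The square of the average in (S8) is at most

$$
\operatorname*{avg}_J\sum_{k<K}\sum_{\nu\in\mathcal V}|V_\nu G_k(y+y_J,\eta)|^2.
$$

For fixed $\eta$, neither $\mathcal A$ nor $y_J$ depends on $y$. Integrating first in $y$ therefore removes the shifts, at the cost of enlarging the domain to $|y|\le3w$. We then integrate in $\eta$ and use (S5), together with $K|\mathcal V|\le C\rho^4$.

For (S9), we use $\int e^{-c\delta(y)^2/T}dy\le Cw^2$. Altogether,

$$
\iint|V_0(q_\eta\hat U)(y,\eta)|^2dy\,d\eta\le C\rho^6d^2+Cw^6e^{-cr^2/T}\|U\|^2.
$$

By Plancherel's theorem in $y$, the left side equals

$$
\iint|q_\eta(\xi)\hat U(\xi)|^2\,2Te^{-2\pi T|\xi-\eta|^2}d\xi\,d\eta.
$$

If $|\xi-\eta|\le1$, then

$$
|q_\eta(\xi)|\ge\mu(\xi):=\prod_{\alpha\ne0,\ |v_\alpha(\xi)|\le6\rho}\Big|\sin\frac{\pi\tau\omega_\alpha(\xi)}2\Big|,
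$$

because every factor of $|q_\eta|$ occurs in $\mu$, and all factors are at most one. The Gaussian has more than half of its mass in the unit disc. Hence

$$
\|\mu\hat U\|^2\le C\rho^6d^2+Cw^6e^{-cr^2/T}\|U\|^2.\tag{S10}
$$

**Step 3. The zeros of $\mu$.** The function $\mu$ vanishes on lines and circles. As with the zeros of the contrast transfer function in [8], the support constraint prevents $\hat U$ from concentrating there.

Fix a grid square $\Gamma$ of side $1/w$ and center $\xi_\Gamma$. Any index occurring in $\mu$ on $\Gamma$ satisfies $|v_\alpha(\xi_\Gamma)|\le7\rho$. There are at most $450\rho^2$ such indices. For one of them, put $\varphi=\tau\omega_\alpha/2$.

Since $\nabla\varphi=-\tau v_\alpha$, the oscillation of $\varphi$ on $\Gamma$ is at most $8\sqrt2\,\kappa<1$. For $0<t<1/2$, the set $\{\operatorname{dist}(\varphi,\mathbb Z)<t\}\cap\Gamma$ thus involves at most two integers. There are two cases.

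- If $|v_\alpha(\xi_\Gamma)|\ge1/2$, one partial derivative of $\varphi$ has modulus at least $\tau/4$ throughout $\Gamma$. The set occupies a fraction at most $16tw/\tau$ of $\Gamma$.
- Otherwise $\alpha$ is a twin, and there is at most one such index. Here $\varphi=\tau|\xi-m/2|^2+\text{const}$. Integrating along horizontal lines bounds the fraction by $6w\sqrt{t/\tau}$.

Let $f_0=(900C_1\rho^2)^{-1}$. In the two cases choose, respectively,

$$
t=\frac{f_0\kappa}{16\rho}\ge\kappa^C,\qquad t=\frac{f_0^2\kappa}{36\rho^2T}\ge\frac{\kappa^C}T.
$$

Each exceptional set then occupies a fraction at most $f_0$, and their union a fraction at most $1/(2C_1)$. Off this union, the inequality $|\sin\pi\varphi|\ge2\operatorname{dist}(\varphi,\mathbb Z)$ gives

$$
\mu\ge\mu_0:=\kappa^{C\rho^2}/T.
$$

By (S3), the exceptional sets of all the squares together carry at most half of $\|\hat U\|^2$. Therefore

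$$
\|\mu\hat U\|^2\ge\tfrac12\mu_0^2\|U\|^2.\tag{S11}
$$

**Step 4. Absorption of the error.** Put $X=\varepsilon^2T\ge C_0\log(1/\kappa)$. Then $r^2/T=\rho^2X$, $T\le X\kappa^{-2}$ and $\rho^2\le1/\kappa$. For sufficiently large $C_0$,

$$
Cw^6e^{-cr^2/T}\mu_0^{-2}\le X^8\kappa^{-C\rho^2}e^{-c\rho^2X}\le X^8e^{-cX/2}\le\tfrac14.
$$

Equations (S10) and (S11) give $\|U\|\le C\rho^3\mu_0^{-1}d$. This is (7), after increasing $C_0$. ∎

### S3. Proof of Theorem 2

Constants may now depend on the scan, $\Omega$, $B$ and $s$. By (S1), $|D_{T_k}g(x)|\le C\|g\|_{H^s}\langle x\rangle^{-s}$. Let $W$ be a positive weight with $W(j)\le C'W(x)$ for $x\in j+\Pi$. The Cauchy–Schwarz inequality on each pixel gives

$$
\big\|W\,S\operatorname{Re}(D_{T_k}u\,\overline{D_{T_k}g})\big\|_{\ell^2}\le CC'\|g\|_{H^s}\,\|W\langle x\rangle^{-s}D_{T_k}u\|.\tag{S12}
$$

Taking $W=1$ and using (7), (S1) and (S2), we obtain

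$$
\|Su\|\le B\max_k\|\mathcal L_{k,g}u\|_{\ell^2}+C\|g\|_{H^s}\|Su\|_{H^{2-s}}.\tag{S13}
$$

Together with (4), this proves the assertion for small $\Lambda$. The general case rests on the following lemma.

**Lemma S2.** *Under the assumptions of Theorem 2, let $g\in H^s_\Omega$, and let $u$ be a distribution supported in $\Omega$ with $Su\in L^2$. If $\mathcal L_{k,g}u=0$ for all $k$, then $u=0$.*

*Proof.* As in Agmon's method [17], we use bounded approximations to an exponential weight. Here they must also nearly preserve supports. For $0<|a|\le1/2$ and an integer $N\ge1$, put

$$
P(\xi)=\big(1+a\sin(\xi_1/N)\big)^N.
$$

Let $\mathsf P$ be the Fourier multiplier with symbol $P$. It is a finite linear combination of translations by at most $1/(2\pi)$. Constants below may depend on $g$, but not on $N$.

We first show that

$$
|\partial_1^lP|\le2|a|P\qquad\text{for all }l\ge1.\tag{S14}
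$$

The Taylor coefficients in $t$ of $P(\xi_1+t,\xi_2)/P(\xi)$ are bounded in modulus by those of

$$
\big(1+2|a|(e^{t/N}-1)\big)^N=\mathbb E\,e^{tY},
$$

where $NY$ is binomial with parameters $N$ and $2|a|$. Since $0\le Y\le1$, we have $\mathbb EY^l\le\mathbb EY=2|a|$. This proves (S14). In particular, $|\nabla\log P|\le1$ and $P(\xi)\le e^{|\xi|}$.

Let $\mathsf P_l$ have symbol $\partial_1^lP$. Expanding each translate of the entire function $\chi_t$ in its Taylor series gives

$$
\mathsf P(\chi_tf)=\sum_{l\ge0}\frac{\partial_1^l\chi_t}{l!\,(2\pi i)^l}\,\mathsf P_lf.
$$

If $f$ is supported in a fixed compact set, all the $\mathsf P_lf$ are supported in a fixed disc. On any disc, the series $\sum_l\partial_1^l\chi_t/l!$ converges absolutely in every $C^m$ norm, by Cauchy's estimates.

Define $\mathsf P^{[t]}f=\bar\chi_t\,\mathsf P(\chi_tf)$. From (S14), for each fixed real $s'$,

$$
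\|\mathsf P^{[t]}f-\mathsf Pf\|_{H^{s'}}\le C|a|\,\|\mathsf Pf\|_{H^{s'}},\tag{S15}
$$

with $C$ independent of $a$ and $N$. Also, (1) gives the exact identity

$$
D_t\mathsf P^{[t]}f(x)=P(x/t)\,D_tf(x).\tag{S16}
$$

Let $U=Su$. The function $\mathsf PU$ is supported within distance $2$ of $\Omega$, so (7) applies to it. Since $P$ is real, (S1), (S15) and (S16) give

$$
\|\mathsf PU\|\le B\max_k\big\|P(j/T_k)\operatorname{Re}D_{T_k}U(j)\big\|_{\ell^2}+C|a|\,\|\mathsf PU\|.
$$

Fix $|a|$ small enough to absorb the last term. Now use $\mathcal L_{k,g}u=0$ and (S12) with $W(x)=P(x/T_k)$. Then apply (S16), (S1), (S15) and (S2), in this order:

$$
\|\mathsf PU\|\le C\max_k\|\langle x\rangle^{-s}D_{T_k}\mathsf P^{[T_k]}u\|\le C\|\mathsf Pu\|_{H^{-s}}\le C\|\mathsf PU\|_{H^{2-s}}.
$$

The last step uses that $\mathsf P$ commutes with $S$.

Since $s>2$, we can choose $R$, independently of $N$, so that the frequencies $|\xi|>R$ contribute at most $\frac12\|\mathsf PU\|$ to the right side. Hence

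$$
\|P\hat U\|\le Ce^R\|U\|.
$$

As $N\to\infty$, the weight $P$ tends pointwise to $e^{a\xi_1}$. Fatou's lemma, applied for both signs of $a$, gives $e^{|a||\xi_1|}\hat U\in L^2$. Thus $U(\cdot,y_2)$ is real analytic for almost every $y_2$. It also has compact support, so $U=0$. By (S2), $u=0$. ∎

Suppose now that the first inequality in (8) fails for some $\Lambda$. After normalizing the differences in (4), we obtain sequences $u_l,g_l$ supported in $\Omega$ with

$$
\|Su_l\|=1,\qquad\|g_l\|_{H^s}\le\Lambda,\qquad\max_k\|\mathcal L_{k,g_l}u_l\|_{\ell^2}\to0.
$$

By (S2), a subsequence satisfies $u_l\rightharpoonup u$ in $H^{-2}$, $Su_l\rightharpoonup Su$ in $L^2$, and $g_l\rightharpoonup g$ in $H^s$. By Rellich's theorem, each convergence is strong in every lower Sobolev norm.

By (S1), the propagated fields converge locally uniformly. Therefore $\mathcal L_{k,g}u=0$ for all $k$, and Lemma S2 gives $u=0$. Then $\|Su_l\|_{H^{2-s}}\to0$, which contradicts (S13).

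The second inequality in (8) follows from the first, from (S2), and from the interpolation inequality

$$
\|u\|\le\|u\|_{H^{-2}}^{s/(s+2)}\|u\|_{H^s}^{2/(s+2)}.\qquad∎
$$

### S4. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Suppose that $\sum_kT_k^2<2|\operatorname{int}\Omega|$. Choose finitely many disjoint closed axis-parallel squares in $\operatorname{int}\Omega$, with sides $\ell_i$ and total area $A$, and choose $\gamma>0$, so that

$$
(1+2\gamma)^2\sum_kT_k^2<2A.
$$

Take cutoffs $\theta_i\in C_c^\infty(\operatorname{int}\Omega)$ with disjoint supports, each equal to one on its square. Consider the functions

$$
u(y)=\sum_i\theta_i(y)\sum_{\eta\in\ell_i^{-1}\mathbb Z^2,\ |\eta|_\infty\le N}c_{i,\eta}\,e^{2\pi i\eta\cdot y}.
$$

They form a space of real dimension $(8+o(1))AN^2$, and they satisfy $\|u\|^2\ge\sum\ell_i^2|c_{i,\eta}|^2$.

The difference

$$
\big(I_k(u)-I_k(-u)\big)(j)=4\,S\operatorname{Re}\big(\overline{D_{T_k}M_k}\;D_{T_k}(M_ku)\big)(j+o_k)\tag{S17}
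$$

is real-linear in $u$. Require it to vanish whenever $|j+o_k|_\infty\le(1+2\gamma)NT_k$. This imposes

$$
(4+o(1))(1+2\gamma)^2N^2\sum_kT_k^2
$$

real conditions. For large $N$ there is therefore a solution $u_N$ with $\|u_N\|=1$. It has $O(N^2)$ bounded coefficients, so $\|u_N\|_{H^s}=O(N^{s+2})$.

By (1),

$$
|D_{T_k}(M_ku_N)(x)|\le C\sum_{i,\eta}\big|\widehat{\chi_{T_k}M_k\theta_i}\,(x/T_k-\eta)\big|.
$$

The functions on the right are translates of finitely many fixed Schwartz functions. On $\{|x|_\infty\ge(1+\gamma)NT_k\}$, the sum thus has $L^2$ norm $O(N^{-l})$ for every $l$. For large $N$, this region contains all the unconstrained pixels. Since $D_{T_k}M_k$ is bounded, we get $\Delta(u_N,-u_N)=O(N^{-l})$ for every $l$.

For any $s$, the samples $\pm N^{-s-3}u_N$ tend to zero in $H^s$. Their $L^2$ distance is $2N^{-s-3}$, while their data distance decays faster than every power of $N$. Hence (3) fails for all choices of its constants. ∎

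*Proof of Theorem 4.* Theorem 3 gives $K^*\ge2|\Omega|/T^2$. For the upper bound, take

$$
\varepsilon=\max\Big\{\frac1\rho,\Big(\frac{\log\rho}T\Big)^{1/4}\Big\},\qquad\kappa=\frac\varepsilon{3000\rho^2}.
$$

Then $\varepsilon\to0$, $\log(1/\kappa)=O(\log\rho)$ and $\varepsilon^2T/\log\rho\to\infty$. Theorems 1 and 2 therefore apply eventually.

Center a square of side $T$ at each point $y-Tm$ counted by $n$. These squares have disjoint interiors and lie within distance $\varepsilon w+T\le2\varepsilon w$ of $\Omega$. Thus

$$
nT^2\le w^2\,\big|\{y:\operatorname{dist}(y,\Omega_0)\le2\varepsilon\}\big|=(1+o(1))|\Omega|.
$$

The scan has $K=2n$ exposures, and its relative range is at most $K\kappa\le\varepsilon/60$. ∎

### S5. Proofs of Corollary 5 and Proposition 6

*Proof of Corollary 5.* By (S1), the fields $D_{T_k}h$ are uniformly bounded for $\|h\|_{H^s}\le\Lambda$. Hence

$$
\|I_k(h)-1\|_{\ell^2(|j|>R)}\le C\|D_{T_k}h\|_{L^2(|x|>R-1)}\le CR^{-s}.
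$$

It follows that $\Delta\le\Delta_R+CR^{-s}$, and (8) applies. ∎

*Proof of Proposition 6.* Since the offsets are arbitrary, we may center the disc at the origin. By (S17),

$$
\Delta(u,-u)\le4\max_k\|\operatorname{Re}D_{T_k}u\|.
$$

Both this bound and $\|Su\|$ scale linearly, so the test functions can be scaled to have norm at most $\Lambda$. Fix a smooth function $0\le\psi\le1$ supported in the unit disc and equal to one for $|y|\le1/2$.

First take $u(y)=i\psi(y/w_0)$. Then

$$
\|\operatorname{Re}D_{T_k}u\|=\|\sin(\pi T_k|\xi|^2)\,\hat u\|\le CTw_0^{-2}\|u\|.
$$

A fixed fraction of the energy of $\hat u$ lies in $|\xi|\le1/2$, where the symbol of $S$ is bounded below. Hence $\|Su\|\ge c\|u\|$, which proves the first bound.

For the second bound, put $u_0=iD_{-T}e^{-\pi|\cdot|^2/T}$. Then

$$
\operatorname{Re}D_Tu_0=0,\qquad|u_0(y)|=2^{-1/2}e^{-\pi|y|^2/(2T)},
$$

and $\|Su_0\|\ge c\|u_0\|$ for the same reason as before. The function $u=\psi(\cdot/w_0)u_0$ is supported in $\Omega$ and satisfies

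$$
\|\operatorname{Re}D_Tu\|\le\|u-u_0\|\le e^{-\pi w_0^2/(8T)}\|u_0\|.
$$

For large $w_0^2/T$ we also have $\|Su\|\ge\frac c2\|u_0\|$, which proves the claim. ∎
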